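\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\trace}{trace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HMF}{\widehat{H}_{MF}}

\title{Multifidelity Active Subspace Bounds\\ via Scalar Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short elementary proof of the sample complexity bounds of Lam, Zahm,
Marzouk, and Willcox for the multifidelity estimator of the active subspace
matrix. The original proof estimates matrix variances and invokes the matrix
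Bernstein inequality. We regard the error as a Euclidean vector and expand the
even powers of its length. The second power gives the bound in expectation, and
a sum over all even powers gives the bound in probability. No concentration
inequality is assumed. The argument also proves more than the original: it
controls the Frobenius norm of the error, and it removes the ambient dimension
from the sample sizes without increasing any constant.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 15A60, 60E15, 65C05, 65D15

\section{Introduction}
\label{sec:intro}

A computational model with many inputs often responds to only a few linear
combinations of them. The active subspace method \cite{constantine} finds these
combinations from the second moment matrix of the gradient, which is usually
estimated by sampling. Because accurate gradients are costly, Lam, Zahm,
Marzouk, and Willcox \cite{lam} proposed to supplement them with the gradients
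of a cheaper model. Their main result, \cite[Proposition~4.1]{lam}, gives sample
sizes for the two models that guarantee a prescribed relative error in the
operator norm. This paper is concerned with proving that result as simply as
possible.

Sampling guarantees for active subspaces are commonly derived from matrix
concentration inequalities; see \cite{gleich,holodnak} for the case of a single
model. The proof in \cite{lam}, which is the only earlier proof of the
multifidelity result that we know, is of this kind. It bounds two matrix
variances through their quadratic forms, bounds the summands by a separate
calculation, and then applies the matrix Bernstein inequality
\cite[Theorem~6.1.1]{tropp}. The proof of that inequality in \cite{tropp} rests
in turn on Lieb's concavity theorem. The later multilevel analysis of
\cite{nobile} concerns a different method, with one subspace per level.

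Another established approach treats a random matrix as a vector in a Hilbert
space. It is standard for empirical covariance operators in learning theory
\cite{rosasco}, and it gives the mean square Frobenius error of multifidelity
covariance estimators \cite[Corollary~3.3]{maurais}. The corresponding tail
bound is the Bernstein inequality of Pinelis and Sakhanenko \cite{ps}; see also
\cite{pinelis}. It is usually proved by estimating second derivatives of
$x\mapsto\cosh\|x\|$ and adding one summand at a time, as in
\cite[Appendix~B.1]{nguyen}.

We show that this Euclidean approach yields all of
\cite[Proposition~4.1]{lam}, constants included. The reason is that the variance
bound used in \cite{lam} is valid for the full Frobenius variance, so spectral
tools are not needed. Two pointwise inequalities supply every estimate on the
summands. We also prove the required tail bound, in a few lines, by the
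classical method of moments familiar from proofs of Khintchine's inequality.
That tail bound and the use of the hyperbolic cosine belong to
\cite{ps,pinelis}, and we claim no novelty for them or for the method of
moments. Our contribution is the resulting self-contained proof and its
stronger, dimension-free conclusion.

Section~\ref{sec:estimator} recalls the estimator. Section~\ref{sec:analysis}
states the bounds and deduces the result of \cite{lam}.
Section~\ref{sec:example} examines their sharpness on an example, and
Section~\ref{sec:conclusions} concludes. The whole proof is in
Appendix~\ref{sec:proof}.

\section{Multifidelity active subspace estimator}
\label{sec:estimator}

Let $X$ be a random vector with density $\rho$ on $\mathcal{X}\subseteq\R^d$.
Let $f,g:\mathcal{X}\to\R$ be differentiable functions, the high-fidelity and
low-fidelity models, with $\nabla f(X)$ and $\nabla g(X)$ square integrable. We
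write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a
matrix. The inner product $\langle M,N\rangle=\trace(M^TN)$ defines the
Frobenius norm $\|\cdot\|_F$. It satisfies $\|M\|\le\|M\|_F$, and
$\|xy^T\|_F=\|x\|\,\|y\|$ for vectors $x,y$.

The active subspace matrix (AS matrix), assumed nonzero, and its
\emph{intrinsic dimension} are
\[
 H=\E[\nabla f(X)\nabla f(X)^T],
 \qquad
 \delta_H=\frac{\trace(H)}{\|H\|}=\frac{\E[\|\nabla f(X)\|^2]}{\|H\|}.
\]

\begin{definition}[Multifidelity estimator \cite{lam}]
Given integers $m_1,m_2\ge1$, put $m=m_1+m_2$ and draw $X_1,\dots,X_m$
independently from $\rho$. The multifidelity estimator (MF estimator) of $H$ is
\[
 \HMF=\frac1{m_1}\sum_{i=1}^{m_1}A(X_i)+\frac1{m_2}\sum_{i=m_1+1}^{m}B(X_i),
\]
where $A=\nabla f\,\nabla f^T-\nabla g\,\nabla g^T$ and
$B=\nabla g\,\nabla g^T$.
\end{definition}

Since $A+B=\nabla f\,\nabla f^T$, we have $\E[\HMF]=H$.

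\section{A dimension-free analysis of the estimator}
\label{sec:analysis}

In this section we keep exactly the hypotheses of \cite{lam}. The parameter
$\beta$ limits the size of the high-fidelity gradient, and $\theta$ limits the
discrepancy between the two gradients.

\begin{proposition}\label{prop:main}
Let $0<\beta,\theta<\infty$ be such that, almost surely,
\begin{align}
 \|\nabla f(X)\|^2&\le\beta^2\,\E[\|\nabla f(X)\|^2],\label{eq:beta}\\
 \|\nabla f(X)-\nabla g(X)\|^2&\le\theta^2\,\E[\|\nabla f(X)\|^2],
 \label{eq:theta}
\end{align}
and suppose that
\begin{equation}\label{eq:m2}
 m_2\ge m_1\max\left\{
 \frac{(\theta+\beta)^2(1+\theta)^2}{\theta^2(2+\theta)^2}\,;\,
 \frac{(\theta+\beta)^2}{\theta(2\beta+\theta)}\right\}.
\end{equation}
Let $\varepsilon>0$ and $0<\eta<1$. If
\begin{equation}\label{eq:m1mean}
 m_1\ge2\varepsilon^{-2}\delta_H^2\,\theta^2(2+\theta)^2,
\end{equation}
then
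\begin{equation}\label{eq:mean}
 \E[\|H-\HMF\|_F^2]\le\varepsilon^2\|H\|^2.
\end{equation}
If
\begin{equation}\label{eq:m1proba}
 m_1\ge\varepsilon^{-2}\delta_H\,\theta\,\log(2/\eta)
 \Big(4\delta_H\theta(2+\theta)^2+\tfrac43\,\varepsilon(2\beta+\theta)\Big),
\end{equation}
then
\begin{equation}\label{eq:proba}
 \Prob\{\|H-\HMF\|_F\le\varepsilon\|H\|\}\ge1-\eta.
\end{equation}
\end{proposition}

\begin{proof}
The argument is given in Appendix~\ref{sec:proof}.
\end{proof}

The error is measured here in the larger Frobenius norm, while the tolerance is
still relative to the operator norm of $H$. The original statement therefore
follows at once.

\begin{corollary}[Proposition 4.1 of \cite{lam}]\label{cor:original}
Suppose that \eqref{eq:beta}--\eqref{eq:m2} hold. If $\varepsilon>0$ and
\begin{equation}\label{eq:origmean}
 m_1\ge\varepsilon^{-2}\delta_H\,\theta\,\log(2d)
 \max\Big\{4\delta_H\theta(2+\theta)^2\,;\,\tfrac23(2\beta+\theta)\Big\},
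\end{equation}
then $\E[\|H-\HMF\|]\le(\varepsilon+\varepsilon^2)\|H\|$.
If $0<\varepsilon\le1$, $0<\eta<1$, and
\begin{equation}\label{eq:origproba}
 m_1\ge\varepsilon^{-2}\delta_H\,\theta\,\log(2d/\eta)
 \Big(4\delta_H\theta(2+\theta)^2+\tfrac43\,\varepsilon(2\beta+\theta)\Big),
\end{equation}
then $\Prob\{\|H-\HMF\|\le\varepsilon\|H\|\}\ge1-\eta$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:origmean} implies \eqref{eq:m1mean} because
$4\log(2d)\ge4\log2>2$, and \eqref{eq:origproba} implies \eqref{eq:m1proba}
because $d\ge1$. Now use $\|\cdot\|\le\|\cdot\|_F$ and, for the expectation,
the Cauchy--Schwarz inequality.
\end{proof}

Proposition~\ref{prop:main} is proved by writing the error as a sum of
independent centered matrices. An even power of its Frobenius norm is then a sum
of products of inner products. A product in which some summand occurs exactly
once has mean zero, and every other product is bounded by a product of norms.
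What remains is a computation with scalar moments.

\begin{remark}[Single-fidelity estimator]
For comparison with its main result, \cite{lam} gives a single-fidelity sample
size of order $\delta_H\log(1+2\delta_H)$ (Proposition~4.2 there; see also
\cite{holodnak}). That separate result plays no part in the multifidelity
theorem, and we do not reprove it.
\end{remark}

\section{Analytical example}
\label{sec:example}

One might suspect that the factor $\delta_H^2$ in \eqref{eq:m1mean} could be
reduced by returning to the operator norm. The following example, which the
proof does not use, shows that in general it cannot.

Let $X$ be uniform on $[-1,1]^d$ and fix $1\le k<d$. We take a rescaled
rank-deficient test function from \cite[Section~5.1]{lam} and perturb it
linearly:
\[
 f(x)=\frac12\sqrt{\frac3k}\,\sum_{j=1}^kx_j^2,
 \qquad g(x)=f(x)+\theta x_d .
\]
Then $\E[\nabla f(X)]=0$, $\trace(H)=1$, and $\delta_H=1/\|H\|=k$. Assumptions
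\eqref{eq:beta} and \eqref{eq:theta} hold with $\beta=\sqrt3$ and the given
$\theta$. The last coordinate vector $e_d$ is orthogonal to $\nabla f$, so
$He_d=0$ and $Be_d=-Ae_d=\theta\nabla f+\theta^2e_d$. Hence
\[
 (H-\HMF)e_d=\frac{\theta}{m_1}\sum_{i\le m_1}\nabla f(X_i)
 -\frac{\theta}{m_2}\sum_{i>m_1}\nabla f(X_i),
\]
and independence gives
\[
 \E[\|H-\HMF\|^2]\ge\theta^2\Big(\frac1{m_1}+\frac1{m_2}\Big)
 \ge\frac{\delta_H^2\theta^2}{m_1}\,\|H\|^2 .
\]
Even the operator norm version of \eqref{eq:mean} thus requires
$m_1\ge\varepsilon^{-2}\delta_H^2\theta^2$ here, whatever the value of $m_2$.
This differs from \eqref{eq:m1mean} by the factor $2(2+\theta)^2$, which is at
most $18$ when $\theta\le1$.

\section{Conclusions}
\label{sec:conclusions}

The guarantees of \cite{lam} for the MF estimator follow from the triangle,
Cauchy--Schwarz, and Markov inequalities and a multinomial expansion. They hold
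in the Frobenius norm, and the sample sizes depend on the models only through
$\delta_H$, $\beta$, and $\theta$. For $\theta\le1$, the high-fidelity sample
size in the mean square bound is sharp in the worst case, up to an absolute
constant.

\appendix
\section{Proof of the main result}
\label{sec:proof}

We first prove a tail bound for sums in a Euclidean space, then bound the
summands of the MF estimator, and finally combine the two.

\begin{theorem}[Bernstein inequality: Euclidean case \cite{ps}]
\label{th:bernstein}
Let $S_1,\dots,S_m$ be independent centered random vectors in a Euclidean space
with norm $|\cdot|$, and let $S=S_1+\dots+S_m$. Let $L,v>0$ be such that
$|S_i|\le L$ almost surely for each $i$ and $\sum_i\E[|S_i|^2]\le v$. Then
$\E[|S|^2]\le v$ and, for all $t>0$,
\[
 \Prob\{|S|\ge t\}\le2\exp\left(\frac{-t^2/2}{v+Lt/3}\right).
\]
\end{theorem}

\begin{proof}
For even $n$, expand
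\[
 |S|^n=\langle S,S\rangle^{n/2}
 =\sum_{i_1,\dots,i_n}
 \langle S_{i_1},S_{i_2}\rangle\cdots\langle S_{i_{n-1}},S_{i_n}\rangle .
\]
There are $n!/(k_1!\cdots k_m!)$ terms in which each index $i$ occurs $k_i$
times. If some $k_i=1$, such a term is linear in $S_i$, which is centered and
independent of the other vectors, so its mean is zero. Otherwise its mean is at
most $\prod_i\E[|S_i|^{k_i}]$, by Cauchy--Schwarz and independence. Therefore
\begin{equation}\label{eq:moments}
 \frac{\E[|S|^n]}{n!}\le
 \sum_{\substack{k_1+\dots+k_m=n\\ \text{all }k_i\ne1}}\;
 \prod_{i=1}^m\frac{\E[|S_i|^{k_i}]}{k_i!}.
\end{equation}
The case $n=2$ gives $\E[|S|^2]\le v$.

Now let $0<\lambda<3/L$. Multiply \eqref{eq:moments} by $\lambda^n$, sum over
even $n\ge0$, and add on the right the nonnegative terms with $n$ odd. This
gives the first inequality in
\[
 \E[\cosh(\lambda|S|)]
 \le\prod_{i=1}^m\Big(1+\sum_{k\ge2}\frac{\lambda^k\,\E[|S_i|^k]}{k!}\Big)
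 \le\prod_{i=1}^m\Big(1+\frac{\lambda^2\,\E[|S_i|^2]}{2(1-\lambda L/3)}\Big)
 \le\exp\Big(\frac{\lambda^2v}{2(1-\lambda L/3)}\Big).
\]
The second uses $|S_i|^k\le L^{k-2}|S_i|^2$ and $k!\ge2\cdot3^{k-2}$, and the
third uses $1+x\le e^x$. Choose $\lambda=t/(v+Lt/3)<3/L$. Then
$1-\lambda L/3=\lambda v/t$, so the right-hand side equals $e^{\lambda t/2}$.
By Markov's inequality,
$\Prob\{|S|\ge t\}\le e^{\lambda t/2}/\cosh(\lambda t)\le2e^{-\lambda t/2}$.
\end{proof}

We turn to the estimator. Proposition~\ref{prop:main} is unchanged when $f$ and
$g$ are multiplied by the same positive constant. We may thus assume that
$\E[\|\nabla f(X)\|^2]=1$, so that $\|H\|=1/\delta_H$. We have
$\HMF-H=S_1+\dots+S_m$, with independent centered summands
\[
 S_i=\begin{cases}
 \big(A(X_i)-\E[A(X)]\big)/m_1 & \text{if } i\le m_1,\\
 \big(B(X_i)-\E[B(X)]\big)/m_2 & \text{if } i>m_1.
 \end{cases}
\]

\begin{property}\label{prop:summands}
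Under \eqref{eq:beta}--\eqref{eq:m2}, we have $\|S_i\|_F\le L$ almost surely
and $\sum_i\E[\|S_i\|_F^2]\le v$, where
\[
 L=\frac{2\theta(2\beta+\theta)}{m_1},
 \qquad
 v=\frac{2\theta^2(2+\theta)^2}{m_1}.
\]
\end{property}

\begin{proof}
Put $a=\nabla f(X)$ and $b=\nabla g(X)$, so that $\|a\|\le\beta$ and
$\|a-b\|\le\theta$ almost surely. The matrix $A(X)=aa^T-bb^T$ is the symmetric
part of $(a-b)(a+b)^T$, and $\|B(X)\|_F=\|b\|^2$. Hence
\[
 \|A(X)\|_F\le\theta\,(2\|a\|+\theta),
 \qquad
 \|B(X)\|_F\le(\beta+\theta)(\|a\|+\theta).
\]
Replacing $\|a\|$ by $\beta$ gives almost sure bounds. Replacing it by
$\E[\|a\|^2]^{1/2}=1$ gives root mean square bounds, by the triangle inequality
in $L^2$. Centering at most doubles an almost sure bound and does not increase
a mean square, so
\begin{align*}
 \|S_i\|_F&\le2\max\Big\{\frac{\theta(2\beta+\theta)}{m_1}\,;\,
 \frac{(\beta+\theta)^2}{m_2}\Big\}\overset{\eqref{eq:m2}}{\le}L,\\
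 \sum_i\E[\|S_i\|_F^2]&\le\frac{\theta^2(2+\theta)^2}{m_1}
 +\frac{(\beta+\theta)^2(1+\theta)^2}{m_2}\overset{\eqref{eq:m2}}{\le}v.
 \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Apply Theorem~\ref{th:bernstein} in $(\R^{d\times d},\|\cdot\|_F)$, with $L$
and $v$ from Property~\ref{prop:summands} and
$t=\varepsilon\|H\|=\varepsilon/\delta_H$. Condition \eqref{eq:m1mean} says that
$v\le t^2$, which gives \eqref{eq:mean}. Condition \eqref{eq:m1proba} says that
\[
 \frac{t^2/2}{v+Lt/3}
 =\frac{\varepsilon^2m_1}
 {\delta_H\theta\big(4\delta_H\theta(2+\theta)^2
 +\frac43\,\varepsilon(2\beta+\theta)\big)}
 \ge\log(2/\eta),
\]
which gives \eqref{eq:proba}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{constantine}
P.~G. Constantine, \emph{Active Subspaces: Emerging Ideas for Dimension
Reduction in Parameter Studies}, SIAM, Philadelphia, 2015.

\bibitem{gleich}
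P.~G. Constantine and D.~Gleich, \emph{Computing active subspaces with Monte
Carlo}, arXiv:1408.0545, 2014.

\bibitem{holodnak}
J.~T. Holodnak, I.~C.~F. Ipsen, and R.~C. Smith, \emph{A probabilistic subspace
bound with application to active subspaces}, arXiv:1801.00682, 2018.

\bibitem{lam}
R.~R. Lam, O.~Zahm, Y.~M. Marzouk, and K.~E. Willcox, \emph{Multifidelity
dimension reduction via active subspaces}, arXiv:1809.05567, 2018.

\bibitem{maurais}
A.~Maurais, T.~Alsup, B.~Peherstorfer, and Y.~Marzouk, \emph{Multi-fidelity
covariance estimation in the log-Euclidean geometry}, in Proceedings of the 40th
International Conference on Machine Learning, PMLR 202, 2023; arXiv:2301.13749.

\bibitem{nguyen}
T.~Nguyen-Cung and B.~T. Nguyen, \emph{Algorithmic stability I: Concentration
in Hilbert space}, arXiv:2611.39677, 2026.

\bibitem{nobile}
F.~Nobile, M.~Raviola, and R.~Tempone, \emph{A function approximation algorithm
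using multilevel active subspaces}, arXiv:2501.12867, 2025.

\bibitem{pinelis}
I.~Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach
spaces}, Ann. Probab., 22 (1994), pp.~1679--1706.

\bibitem{ps}
I.~F. Pinelis and A.~I. Sakhanenko, \emph{Remarks on inequalities for large
deviation probabilities}, Theory Probab. Appl., 30 (1986), pp.~143--148.

\bibitem{rosasco}
L.~Rosasco, M.~Belkin, and E.~De~Vito, \emph{On learning with integral
operators}, J. Mach. Learn. Res., 11 (2010), pp.~905--934.

\bibitem{tropp}
J.~A. Tropp, \emph{An introduction to matrix concentration inequalities},
Found. Trends Mach. Learn., 8 (2015), pp.~1--230.

\end{thebibliography}
\end{document}
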